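\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[ruled,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Eend}{\mathrm{Eff}_{\mathrm{end}}}
\newcommand{\Eany}{\mathrm{Eff}_{\mathrm{any}}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1.} }

\title{Sharp Retention Thresholds for Online Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
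Immorlica, Lucier, Mobius and Siderius introduced online algorithms whose only state is a subset of the $m$ most recent data points. They showed that $m=O(d\log(d/\epsilon))$ suffices to estimate a $d$-dimensional mean with squared error $\epsilon$. We determine the required retention, including its leading constant. Our bounds are uniform in $d$ and assume only bounded variances.

To come within a factor $1+o(1)$ of the full-data error at a deadline $T$, the threshold is $m\sim\frac d2\log_2(T/m)$. In terms of the target error, this is $m\sim\frac d2\log_2(1/\epsilon)$. To match the full-data error in every round from $m$ to $T$, the threshold is twice as large. Between these thresholds, the best efficiency that can be guaranteed in every round is a staircase: it is $k/d$ when $2m/\log_2(T/m)$ lies between $d+k$ and $d+k+1$. If the algorithm may also reorder the points it retains, the same laws hold with the $m$ bits of a subset replaced by the $\log_2 m!$ bits of a permutation.
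\end{abstract}

\section{Introduction}

A data retention rule says how long a record may be kept. It need not say which records are to be kept in the meantime, and that choice can carry information about records that are already gone. Immorlica, Lucier, Mobius and Siderius~\cite{ILMS24} showed that an algorithm exploiting this choice can have error exponentially small in the retention period. A constant factor in the retention period therefore changes the exponent of the error. To know what a given period permits, one needs the constant. In this paper we find it for mean estimation.

\paragraph{The Limited Retention Framework}
In the model of~\cite{ILMS24}, one independent sample arrives per round. The algorithm keeps a subset of the last $m$ samples and nothing else. The main theorem of~\cite{ILMS24} concerns distributions on $\reals^d$ whose marginals have bounded variance and a density bounded below near the mean. It gives squared error $\epsilon$ after $O(d/\epsilon)$ rounds with $m=O(d\log(d/\epsilon))$ and update time $\textsc{Poly}(d,1/\epsilon)$. The accompanying lower bound is of order $d\log(1/\epsilon)/(\log d+\log\log(1/\epsilon))$.

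\paragraph{Optimal Data Retention Policies}
Suppose only that each coordinate has variance at most $\sigma^2$. With all $t$ samples, the minimax error is $d\sigma^2/t$. The \emph{efficiency} of an algorithm in round $t$ is this benchmark divided by its worst-case error.

Our first result concerns an algorithm working towards a deadline. As $\epsilon/\sigma^2\to0$, it can reach error $\epsilon$ after $(1+o(1))d\sigma^2/\epsilon$ samples with
\[
m=\left(\tfrac12+o(1)\right)d\log_2(\sigma^2/\epsilon).
\]
Both leading constants are optimal, and updates take time $\textsc{Poly}(d,\log(\sigma^2/\epsilon))$.

This algorithm learns the digits of the mean from least to most significant, so it is of little use before its deadline. Our second result gives the price of being accurate throughout. Fix $d$, let $m\sim c\log_2T$, and let $T\to\infty$. The best efficiency that can be guaranteed in all rounds from $m$ to $T$ tends to
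\[
\begin{cases}
0&\text{if }2c<d+1,\\
k/d&\text{if }d+k<2c<d+k+1,\quad k=1,\dots,d-1,\\
1&\text{if }2c>2d.
\end{cases}
\]
Think of $\frac12\log_2T$ rounds of retention as one register. Holding the current estimate takes $d$ registers. Each further register lets the algorithm absorb one coordinate of each new sample, and a fraction of a register adds nothing. Theorem~\ref{thm:main} states both results uniformly in $d$.

For the algorithms, the obstacle is that a deleted point cannot be restored and every point expires. We show that the retention pattern can nevertheless hold $(1-o(1))m$ bits, provided few of them change at a time, and we design estimators that change few bits. For the lower bounds, we follow the Fisher information that the algorithm preserves down a tree of time intervals. Its density is a matrix submartingale. At most scales, it is the \emph{rank} of this matrix that limits how little memory can be used, which explains the staircase.

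\paragraph{Roadmap}
Section~\ref{sec:model} gives the model and the reduction to machines that change few bits. Section~\ref{sec:mean} states the main theorem and presents the deadline algorithm, the anytime algorithm (Section~\ref{sec:any}) and the lower bounds (Section~\ref{sec:lower}). Section~\ref{sec:conclusion} lists open questions. Complete proofs are in the appendices.

\paragraph{Related Work}
The model, and the idea of carrying an estimate forward in the choice of retained data, are from~\cite{ILMS24}. Their algorithm outputs averages of retained points. Ours use more of the freedom that their model allows: they are randomized, and they read the arrival times of the retained points. Definitions of deletion that constrain what an algorithm reveals are studied in~\cite{GGV20,CSSV23}.

Estimation with a bounded number of freely rewritable bits is surveyed in~\cite{BOS24}. The closest work is by Wu, Wang and Deng~\cite{WWD26}, who determine up to constant factors the minimax risk for a Gaussian mean in the unit ball with $K$ states and a known horizon $n$. Their algorithm uses modular counters that shrink as the stored digits grow, and it reuses workspace across groups of coordinates. Our deadline algorithm is built on the first idea, and our anytime algorithm uses a form of the second. Starting from the identity for conditional scores that we also use, they bound the trace of the state's Fisher information by $2n(2\ln K+d)/\ln(n+2)$. Our Proposition~\ref{prop:fractional} rests on a bound of this kind, with leading constant $2$ in place of $4$, that charges only for memory beyond the estimate itself. Retention, exact efficiency, anytime guarantees and the staircase are not part of their results. Logarithmic memory lower bounds for accumulating a sum were proved earlier for the coin problem~\cite{BGW20,BGZ21}, and summing information over time scales goes back to~\cite{BGW20}.

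We also use several standard tools: modulo quantization with side information~\cite{MST21}, truncation and the median of means~\cite{LM19}, Gray codes, unbiased rounding, the van Trees inequality~\cite{GL95}, and Lindeberg's replacement method. Our simulation adapts checkpointing with a log, as used in database recovery~\cite{MHLPS92}.

\section{Model and Preliminaries}\label{sec:model}

Throughout, $\log$ has base $2$ and $\|\cdot\|$ is the Euclidean norm.

\paragraph{Subsampling Algorithms}
Items $x_1,x_2,\dots\in\reals^d$ are drawn i.i.d.\ from a distribution $F$ with arbitrary unknown mean $\theta$. The class $\mathcal F$ consists of all $F$ whose coordinates have variance at most a known $\sigma^2$. As in~\cite{ILMS24}, items are labeled with their arrival rounds. In round $t$, the algorithm forms its state $S_t\subseteq S_{t-1}\cup\{x_t\}$ using $t$, $S_{t-1}$, $x_t$ and fresh randomness. It satisfies \emph{$m$-recency} if $S_t$ contains only items from the last $m$ rounds. Its estimate $\hat\theta_t$ is computed from $S_t$ and $t$.

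The state is described in~\cite{ILMS24} as an ordered subset, which can be read in two ways. In the \emph{arrival-order} model, items are listed by arrival time. This is our main model, and it is the one to which the lower bound of~\cite{ILMS24} applies. In the \emph{free-order} model, the algorithm chooses the order. Define
\[
\capa(m)=m\quad\text{(arrival order)},\qquad \capa(m)=\log m!\quad\text{(free order)}.
\]
Given the last $m$ items, there are at most $e\,2^{\capa(m)}$ possible states in either model.

\paragraph{Efficiency}
For an algorithm $\mathcal A$, let
\[
\mathrm{eff}_t(\mathcal A)=\frac{d\sigma^2/t}{\sup_{F\in\mathcal F}\E\|\hat\theta_t-\theta\|^2}.
\]
This is at most $1$, because the sample mean is minimax for Gaussian data. The optimal \emph{deadline} and \emph{anytime} efficiencies are
\[
\Eend=\sup_{\mathcal A}\mathrm{eff}_T(\mathcal A),\qquad
\Eany=\sup_{\mathcal A}\min_{m\le t\le T}\mathrm{eff}_t(\mathcal A),
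\]
where $\mathcal A$ satisfies $m$-recency and may depend on $d,m,T,\sigma$. Our results are expressed through
\[
\ell=\log(T/m),\qquad \kappa=\frac{2\capa(m)}{\ell}.
\]
Thus $\kappa$ counts registers of $\ell/2$ bits. Asymptotic notation refers to $\ell\to\infty$ and is uniform in $d$ unless $d$ is declared fixed.

\subsection{A Block Machine Formulation}

The passage from batches to streams in~\cite{ILMS24} costs a factor of two in $m$. We need a formulation that loses only a factor $1+o(1)$.

Cut the stream into blocks of $b$ items, numbered $0,1,2,\dots$. A \emph{$(B,q,b)$-machine} has $B$ one-bit cells, initially zero. For $s\ge1$, it performs step $s$ when block $s$ is complete. In that step it sees $s$, its cells, block $s$ and fresh randomness, and it flips at most $q$ cells. Until the next step, its output is a function of $s$, its cells and block $s$.

\begin{proposition}\label{prop:sim}
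Let $L\ge1$ be an integer, $b=\lfloor m/(L+2)\rfloor\ge1$, and $1\le q\le B$. An algorithm with $m$-recency can produce the output of a $(B,q,b)$-machine in every round $t\ge m$, provided that
\[
b\ge B/L+q\log(eB/q)+2\quad\text{(arrival order)},\qquad
\log m!\ge B\quad\text{(free order)}.
\]
\end{proposition}

In arrival order, the retention pattern of each block records one $L$th of the memory, together with the cells flipped in one step. The proof is in Appendix~\ref{app:model}.

\section{Mean Estimation}\label{sec:mean}

Define the staircase $f_d(x)=\min\{1,\max\{0,(\lfloor x\rfloor-d)/d\}\}$.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is an $\ell_0$, depending only on $\delta$, such that the following hold in both models for all $d,m,T$ with $\ell\ge\ell_0$.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa\ge(1+\delta)d$, then some algorithm has efficiency at least $1-\delta$ in round $T$, and its error bound remains valid in every later round. If $\kappa\le(1-\delta)d$, then $\Eend\le\delta$.
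\item $f_d(\kappa-\delta d)-\delta\ \le\ \Eany\ \le\ f_d(\kappa+\delta d)+\delta$.
\end{enumerate}
The algorithms use $\textsc{Poly}(d,m,\log T)$ operations per update or output. The impossibility statements hold even for the distributions $\mathcal N(\theta,\sigma^2\Id)$.
\end{theorem}

Here real arithmetic, taking integer parts and drawing a uniform random number count as single operations. In the parameters of~\cite{ILMS24}, the deadline threshold reads as follows.

\begin{corollary}\label{cor:eps}
Let $\Lambda=\log(\sigma^2/\epsilon)$ and $\Lambda'=\Lambda+\log\log(2d)$, and set
\[
m^*=\frac{d\Lambda}{2}\quad\text{(arrival order)},\qquad
m^*=\frac{d\Lambda'}{2\log(d\Lambda')}\quad\text{(free order)}.
\]
Fix $\delta\in(0,1/2)$ and let $\Lambda$ be sufficiently large in terms of $\delta$ alone. Retention $\lceil(1+\delta)m^*\rceil$ suffices for error at most $\epsilon$ in every round $t\ge(1+\delta)d\sigma^2/\epsilon$. With retention at most $(1-\delta)m^*$, the worst-case error exceeds $\epsilon$ in every round.
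\end{corollary}

In particular, free order allows retention sublinear in $d$ at any fixed small $\epsilon$.

\subsection{Algorithm description}\label{sec:alg}

We assume $\kappa\ge d$ and that $\ell$ is large. Set
\[
g=\lceil\ell^{1/3}\rceil,\quad K=2^g,\quad L=\lceil\sqrt g\,\rceil,\quad
b=\lfloor m/(L+2)\rfloor,\quad N=\lfloor T/b\rfloor-2.
\]
Then $\log N=\ell+O(\log g)$. Also $m\log m\ge\capa(m)\ge\ell/2$, which gives $b\ge20g^2$. We describe three components for a single coordinate, and write $\mathrm{clip}(v,\tau)$ for the point of $[-\tau,\tau]$ nearest to $v$.

\paragraph{Centering}
Multiply the data by $\sqrt b/\sigma$. A block average $y$ then has variance at most $1$; call its mean $\mu$. In each block, form $r=20g^2-1$ disjoint groups of $\lfloor b/r\rfloor$ items, and let $w$ be the median of their averages.

In its first step, the machine sets $c=\lfloor w\rfloor$ and stores $c\bmod K$ in $g$ cells. We renumber the subsequent steps $1,2,\dots$. In each of them, the machine finds the integer $\hat c\equiv c\pmod K$ nearest to the current block's $w$, and forms $v=y-\hat c$. From these values it builds an estimate $\hat\nu$ of $\nu=\mu-c$. Its output, in the original units, is
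\begin{equation}\label{eq:output}
\frac{\sigma}{\sqrt b}\bigl(\hat c+\mathrm{clip}(\hat\nu,K)\bigr).
\end{equation}
It writes nothing after step $N$.

\paragraph{Increments}
Let $\mathcal D=\{a2^p: a,p\in\mathbb Z,\ |a|\le K^2,\ p\ge0\}$. To \emph{feed} a counter for the $i$th time, compute $z=K\,\mathrm{clip}(v,K^3\sqrt i)$ from the current step's $v$. Round $z$ randomly, without bias, to one of its two neighbors in $\mathcal D$, and add the result $\xi_i$ to the counter.

\paragraph{Counters}
Let $\beta_0,\beta_1,\dots$ be the two's complement digits of an integer $A$. Put $\beta_{-1}=0$ and $\gamma_i=\beta_i\oplus\beta_{i-1}$. A counter with \emph{window} $[p,h)$ holds a multiple $A$ of $2^p$ by storing $\gamma_p,\dots,\gamma_{h-1}$. This is equivalent to storing $A\bmod2^h$. Adding $\pm2^i$ complements an interval of digits, so it changes at most two of the $\gamma$'s. We use three operations.
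\begin{itemize}[itemsep=0pt]
\item \emph{Feed}, allowed when $p=0$. This flips at most $4g$ cells.
\item \emph{Shed}. If $\beta_p=1$, add $\pm2^p$ with a fair random sign. Now $\gamma_p=0$, so release that cell and increase $p$ by one. This flips at most two cells.
\item \emph{Extend} the window with zero cells. Extending downward is always correct. Extending upward is correct if $|A|<2^{h-1}$.
\end{itemize}
A run of sheds ending at bottom position $p$ changes $A$ by less than $2^p$, with conditional mean zero. Our windows depend only on the step number, and both released and newly attached cells hold zero. Cells can therefore be reassigned on a fixed schedule without any flips. So $B$ is $dg$ plus the largest total width of the windows. Each coordinate does at most one feed or shed per step, so we may take $q=4dg$.

\begin{algorithm}[ht]
\caption{Deadline estimation, run for every coordinate}\label{alg:end}
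Let $Q=2^{g^2}$, $n_0=N-\lceil N/K\rceil$ and $n_j=\lceil n_0Q^{-2j}\rceil$. Let $J$ be the first index with $n_J=1$\;
\For{$j=0,\dots,J$}{
 $p_j\leftarrow\lfloor\frac12\log n_j\rfloor$ and $h_j\leftarrow p_j+g^2+8g$\;
 Open a zero counter $C_j$ with window $[0,h_j)$\;
 Feed it for $n_j$ steps, then shed for $p_j$ steps, and keep its remaining cells\;
}
\tcc{Output, computed from the stored residues}
$\hat\nu_{J+1}\leftarrow0$\;
\For{$j=J,\dots,0$}{
 $\hat\nu_j\leftarrow$ the element of $(C_j+2^{h_j}\mathbb Z)/(Kn_j)$ nearest to $\hat\nu_{j+1}$\;
}
\Return \eqref{eq:output} with $\hat\nu=\hat\nu_0$\;
\end{algorithm}

Algorithm~\ref{alg:end} spends almost the whole stream on stage $0$ and keeps only a short band of digits of the resulting sum. Later stages supply the missing leading digits. Each needs about $g^2$ fewer cells than the one before, which makes room for the digits already kept.

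\subsection{Analysis of Algorithm~\ref{alg:end}}

The first lemma shows that the center is almost always recovered. The second shows that clipping and rounding give strong concentration at negligible cost in variance.

\begin{lemma}\label{lem:center}
For each block, $\Pr[|w-\mu|>K/10]\le N^{-9}$ and $\E(w-\mu)^4\le K^4$.
\end{lemma}

\begin{lemma}\label{lem:sum}
Suppose a counter is fed i.i.d.\ values with mean $\nu$, $|\nu|\le K/8$, and variance at most $1$. Then $A_n=\xi_1+\dots+\xi_n$ satisfies
\[
\E(A_n-K\nu n)^2\le(K^2+6)n,\qquad
\Pr\bigl[|A_n-K\nu n|>K^5\sqrt n\,\bigr]\le N^{-9}.
\]
\end{lemma}

Together they imply that the output loop recovers the stage-$0$ estimate exactly, except on an event too rare to affect the error.

\begin{proposition}\label{prop:end}
Algorithm~\ref{alg:end} runs on a machine with $B=(1+o(1))d\ell/2$. Its error is at most $(1+o(1))d\sigma^2/T$ in every round $t\ge T$.
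\end{proposition}

\subsection{An Anytime Algorithm}\label{sec:any}

To answer in every round, Algorithm~\ref{alg:any} keeps the leading digits of all $d$ running sums. Only $k$ coordinates at a time also hold their trailing digits, and only those are fed. The coordinates take turns.

\begin{algorithm}[ht]
\caption{Anytime estimation with $k$ active coordinates}\label{alg:any}
Let $P=\lceil\frac12\log N\rceil$, and let $G$ be the power of two in $[g,2g)$\;
Give each coordinate a zero counter with window $[0,7g)$\;
\For{epochs $j=0,1,\dots$, where epoch $j$ consists of the steps in $(2^{j-1},2^j]$}{
 Extend every window upward to top position $j+7g$\;
 \eIf{$j\le P$}{Feed all counters in every step\;}{
  \For{each of $G$ consecutive phases of length $2^{j-1}/G$}{
   Take the next $k$ coordinates in cyclic order and extend their windows down to $0$\;
   Feed these counters in all but the last $P$ steps of the phase\;
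   In the last $P$ steps, shed every counter until its window starts at $j-P$\;
  }
 }
}
Stop after step $N$\;
\tcc{Output for a coordinate that has been fed $n$ times}
Let $C\in[-2^{h-1},2^{h-1})$ represent its residue, where $h$ is the top of its window\;
\Return \eqref{eq:output} with $\hat\nu=C/(Kn)$\;
\end{algorithm}

\begin{proposition}\label{prop:any}
Fix $\delta>0$ and let $k$ be an integer with $\delta d\le k\le d$. Algorithm~\ref{alg:any} runs on a machine with $B=(1+o(1))(d+k)\ell/2$. Its efficiency is at least $(1-o(1))k/d$ in every round $t\in[m,T]$.
\end{proposition}

\subsection{Lower Bounds for Mean Estimation}\label{sec:lower}

The results in this subsection hold for every algorithm with $m$-recency, and they use only Gaussian data. The first is a standard rate-distortion calculation. It accounts for the $d$ registers that hold the estimate.

\begin{lemma}\label{lem:floor}
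In every round, the worst-case error is at least $e^{-2}(d\sigma^2/m)\,4^{-\capa(m)/d}$.
\end{lemma}

An anytime algorithm must pay this cost while it is still learning. What is left of its memory must preserve the contribution of recent data at every time scale. Counting this information on average gives a bound that is tight for large $d$.

\begin{proposition}\label{prop:fractional}
Fix $\delta>0$ and suppose $\kappa\le2d$. If an algorithm has efficiency at least $\eta\ge\delta$ in all rounds of $[m,T]$, then $\kappa\ge(1+\eta-o(1))d$.
\end{proposition}

An average cannot detect the staircase, since an algorithm could alternate between using $k$ and $k+1$ working registers. The next bound isolates the occasions on which it uses more than $k$.

\begin{proposition}\label{prop:integer}
Fix integers $0\le k<d$ and a number $\eta>k/d$, and suppose $\kappa\le2d$. If an algorithm has efficiency at least $\eta$ in all rounds of $[m,T]$, then $\kappa\ge d+k+1-o(1)$.
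\end{proposition}

The idea is that, with constant probability, the density of preserved information has trace above $k$ at all scales at once. Its eigenvalues are at most $1$, so it has $k+1$ eigenvalues bounded away from zero. At most scales the state must then predict the position of a random walk that spreads in $k+1$ directions. Any one retention pattern makes all these predictions with very small probability, so many patterns are needed. Appendix~\ref{app:mean} gives the proofs and deduces Theorem~\ref{thm:main}.

\section{Conclusions and Future Work}\label{sec:conclusion}

In the arrival-order model, for $m/d$ large, a retention period of $m$ rounds lets an algorithm match the full-data estimator at a deadline as late as $m\,2^{(2+o(1))m/d}$. It can match that estimator continuously until round $m\,2^{(1+o(1))m/d}$. Neither exponent can be improved.

We have not determined the efficiency inside the transition windows around the jumps, or when $T/m$ stays bounded. It is also open whether the same constants can be reached when the output must be an average of retained points, and what replaces the staircase in linear regression.

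\begin{thebibliography}{MHLPS92}
\bibitem[BGW20]{BGW20} M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In \emph{FOCS}, 2020.
\bibitem[BGZ21]{BGZ21} M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In \emph{FOCS}, 2021.
\bibitem[BOS24]{BOS24} T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225, 2024.
\bibitem[CSSV23]{CSSV23} A. Cohen, A. Smith, M. Swanberg, and P. N. Vasudevan. Control, confidentiality, and the right to be forgotten. In \emph{ACM CCS}, 2023.
\bibitem[GGV20]{GGV20} S. Garg, S. Goldwasser, and P. N. Vasudevan. Formalizing data deletion in the context of the right to be forgotten. In \emph{EUROCRYPT}, 2020.
\bibitem[GL95]{GL95} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
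\bibitem[ILMS24]{ILMS24} N. Immorlica, B. Lucier, M. Mobius, and J. Siderius. Online algorithms with limited data retention. arXiv:2404.10997, 2024. Short version in \emph{FORC} 2024.
\bibitem[LM19]{LM19} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. \emph{Foundations of Computational Mathematics}, 19:1145--1190, 2019.
\bibitem[MHLPS92]{MHLPS92} C. Mohan, D. Haderle, B. Lindsay, H. Pirahesh, and P. Schwarz. ARIES: A transaction recovery method supporting fine-granularity locking and partial rollbacks using write-ahead logging. \emph{ACM Transactions on Database Systems}, 17:94--162, 1992.
\bibitem[MST21]{MST21} P. Mayekar, A. T. Suresh, and H. Tyagi. Wyner--Ziv estimators: Efficient distributed mean estimation with side-information. In \emph{AISTATS}, 2021.
\bibitem[WWD26]{WWD26} Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
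\end{thebibliography}

\appendix

\section{Omitted Proofs from Section 2}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
Consider arrival order. Split the cells into $L$ chunks of at most $\lceil B/L\rceil$ cells. Let \emph{word} $s$ list the cells flipped in step $s$ and the contents of chunk $s\bmod L$ after that step. There are at most $(eB/q)^q$ sets of at most $q$ cells, so a word fits in $b$ bits. Words with $s\le0$ are known without being stored: they have no flips and a zero chunk.

Words $s-L+1,\dots,s$ determine the memory after step $s$. Indeed, each chunk appears in one of them, and all its later flips appear in the following ones.

Between steps $s$ and $s+1$, the algorithm retains all of block $s$ and all items of block $s+1$ seen so far. For each $i\ge1$ with $s-L<i\le s$, it also retains the subset of block $i-1$ whose indicator vector is word $i$. The arrival labels let it read these words, so it can compute the machine's output. When block $s+1$ is complete, it reconstructs the memory, performs step $s+1$, thins block $s$ to spell word $s+1$, and discards what remains of block $s-L$. All retained items lie in the last $L+2$ blocks, so $m$-recency holds.

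In free order, keep all of the last $m$ items. In round $m$, run the machine on the stream so far. From then on, encode its $B$ bits by the permutation of the retained items relative to arrival order. The last complete block and the current partial block are available because $2b\le m$.
\end{proof}

\section{Omitted Proofs from Section 3}\label{app:mean}

\subsection{The algorithms}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Each group average has variance at most $b/\lfloor b/r\rfloor\le2r$. If $|w-\mu|>x$, then at least $10g^2$ groups deviate by more than $x$. For $x\ge K/10\ge8r$, Chebyshev's inequality and independence give
\[
\Pr[|w-\mu|>x]\le2^r(2r/x^2)^{10g^2}\le(8r/x^2)^{10g^2}\le x^{-10g^2}.
\]
The first claim follows from $\log N\le g^3+O(\log g)$. Integrating the tail gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
We have $\E v^2\le K^2$ and $|v-\mathrm{clip}(v,\tau)|\le v^2/\tau$. Hence $|\E\xi_i-K\nu|\le i^{-1/2}$, and $|\E A_n-K\nu n|\le2\sqrt n$.

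Clipping is $1$-Lipschitz, so $z$ has variance at most $K^2$. Also $\E z^2\le K^4$. The neighbors of $z$ in $\mathcal D$ are at most $\max\{1,2|z|/K^2\}$ apart, so rounding adds variance at most $1+\E z^2/K^4\le2$. Thus $\mathrm{Var}(A_n)\le(K^2+2)n$, which gives the first claim.

For $i\le n$ we have $|\xi_i-\E\xi_i|\le4K^4\sqrt n$. Bernstein's inequality gives
\[
\Pr\bigl[|A_n-\E A_n|>\tfrac12K^5\sqrt n\,\bigr]
\le2\exp\Bigl(-\frac{K^{10}/4}{2(K^2+2)+\frac43K^9}\Bigr)\le2e^{-K/6}\le N^{-9}.
\]
With the bias bound, this proves the second claim.
\end{proof}

\paragraph{The ideal run}
Fix a coordinate and a step at which an output is requested. The \emph{ideal run} uses the same data and coins as the real one, but it uses $c$ in place of $\hat c$ and stores its counters as exact integers. Condition on a centering block with $|w-\mu|\le K/10$. Then $|\nu|\le K/8$, and the ideal run feeds i.i.d.\ values to which Lemma~\ref{lem:sum} applies.

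Call the run \emph{good} if both of the following hold:
\begin{itemize}[itemsep=0pt]
\item $|w-\mu|\le K/10$ in the centering step, in steps $1,\dots,N$, and in the output step;
\item every partial sum of increments of an ideal counter satisfies $|A_n-K\nu n|\le K^5\sqrt n$.
\end{itemize}
There are at most $N$ feeds, so the run is good with probability at least $1-3N^{-8}$. In a good run, $|c-w|\le K/5+1<K/2$ in all these steps, so $\hat c=c$. The final clipping can then only reduce the error.

In any run, the rescaled output is within $|w-\mu|+2K$ of $\mu$. By Cauchy--Schwarz and Lemma~\ref{lem:center}, runs that are not good contribute $O(K^2N^{-4})=o(1/N)$ to its mean squared error. It therefore suffices to show that a good run outputs the ideal estimate, and to bound the conditional error of that estimate.

\begin{proof}[Proof of Proposition~\ref{prop:end}]
We have $J=O(g)$. The number of steps used is
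\[
\sum_j(n_j+p_j)\le n_0+2N/Q^2+O(g^4)\le N.
\]
For $j\le J$ we have $n_0Q^{-2(j-1)}>1$, and hence $n_j\le n_0Q^{-2(j-1)}$. So $p_j\le\frac12\log N-(j-1)g^2$. During stage $j$, the total width for one coordinate is at most
\[
j(g^2+8g)+h_j\le\tfrac12\log N+2g^2+8g(J+1)=\ell/2+O(g^2).
\]
This gives the bound on $B$.

Let $C_j^*$ be the final ideal value of counter $j$. Put $\nu_j^*=C_j^*/(Kn_j)$ and $\nu_{J+1}^*=0$. Shedding changes the counter by less than $\sqrt{n_j}$, so in a good run $|\nu_j^*-\nu|\le2K^4/\sqrt{n_j}$. Since $n_j\le Q^2n_{j+1}$ for $j<J$, and $n_J=1$, it follows that
\[
|\nu_j^*-\nu_{j+1}^*|\le4QK^4/\sqrt{n_j}\qquad(0\le j\le J).
\]
In a good run the candidates for $\hat\nu_j$ include $\nu_j^*$. They are spaced $2^{h_j}/(Kn_j)\ge QK^7/(2\sqrt{n_j})$ apart. Downward induction gives $\hat\nu_j=\nu_j^*$ for all $j$.

Shedding has conditional mean zero, so Lemma~\ref{lem:sum} gives
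\[
\E(\nu_0^*-\nu)^2\le\frac{(K^2+7)n_0}{K^2n_0^2}=\frac{1+o(1)}N.
\]
Multiply by $\sigma^2/b$, sum over the coordinates, and use $Nb=(1-o(1))T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Every epoch that is reached has $j\le2P$. So $P$ steps suffice for the shedding in a phase, and a phase has at least $2^P/G>P$ steps. In epochs $j\le P$, all windows have width at most $P+7g$. Later, the $k$ active windows have width at most $2P+7g$. The others start at position $j-1-P$ or higher, so they have width at most $P+7g+1$. Hence $B=(d+k)P+O(dg)$ suffices.

Let $n(s)$ be the number of times a given coordinate has been fed by step $s$. For $s\le2^P$ we have $n(s)=s$. Among any $i$ consecutive phases, the coordinate is active in at least $ik/d-1$. So in the first $x$ steps of an epoch $j>P$, it is fed at least $xk/d-2^j/G-GP$ times. The epochs begun by step $s$ satisfy $\sum_j2^j\le4s$, and $GP^2\le s/G$ when $s>2^P$. Therefore
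\[
n(s)\ge s\,(k/d-5/G)=(1-o(1))\,sk/d.
\]

The ideal counter equals $A_{n(s)}+W_s$, where $W_s$ is the total change due to shedding. A phase of epoch $j$ contributes less than $2^{j-P}\le2^{j/2}$ to $|W_s|$. The shedding changes and the centered increments together form a martingale difference sequence. Thus $|W_s|\le5G\sqrt s$ and $\E W_s^2\le4Gs$, and $W_s$ has mean zero and is uncorrelated with $A_{n(s)}$.

In a good run, the ideal counter has absolute value at most
\[
K^2s+K^5\sqrt s+5G\sqrt s<K^6s\le2^{h-1},
\]
where $h$ is the current top of its window. So every upward extension is correct, and the output reads the ideal value. The ideal estimate has mean squared error at most
\[
\frac{(K^2+6)n(s)+4Gs}{K^2n(s)^2}\le(1+o(1))\frac d{ks}.
\]
In round $t\ge m$ we have $s=\lfloor t/b\rfloor-2=(1-o(1))t/b$, because $t/b\ge L+2$. Rescaling and summing over the coordinates gives error at most $(1+o(1))(d/k)\,d\sigma^2/t$.
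\end{proof}

\subsection{The lower bounds}

The notation in this subsection is independent of that used for the algorithms. Entropy $\mathbf H$ and mutual information $\mathbf I$ are measured in nats. We rescale the Gaussian data so that $\sigma^2=m$, which gives an average of $m$ items covariance $\Id$. By Jensen's inequality, we may assume that the output is a deterministic function of the state and the round.

The state in any round $t\ge m$ is determined by the last $m$ items $X$ and a \emph{pattern} $U\in\cU$, which says which positions are kept and in what order. Recall that $|\cU|\le e\,2^{\capa(m)}$.

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
For $t<m$ the claim follows from $\mathrm{eff}_t\le1$. For $t\ge m$, let $\theta\sim\mathcal N(0,\tau^2\Id)$ and suppose the error is at most $\rho$. Given $X$, the mean $\theta$ is Gaussian with covariance $\frac{\tau^2}{1+\tau^2}\Id$. Its differential entropy given $(X,U)$ is at most $\frac d2\ln(2\pi e\rho/d)$, since Gaussians maximize entropy for a given second moment. Hence
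\begin{equation}\label{eq:position}
0\le\mathbf H(U\mid\theta,X)=\mathbf H(U\mid X)-\mathbf I(\theta;U\mid X)
\le\ln|\cU|-\frac d2\ln\frac{d\tau^2}{(1+\tau^2)\rho}.
\end{equation}
Letting $\tau\to\infty$ gives $\rho\ge d|\cU|^{-2/d}$. Undoing the rescaling proves the lemma.
\end{proof}

\paragraph{Setup for the anytime bounds}
Let $R=\lceil\ln\ell\rceil$, $J=\lfloor\log_R(T/m)\rfloor$ and $N=R^J$. Then $R\to\infty$, every fixed power of $R$ is $o(J)$, and $\log N=(1+o(1))\ell$. As $\kappa\le2d$,
\begin{equation}\label{eq:labels}
\ln|\cU|\le\tfrac12(\kappa+o(d))\ln N.
\end{equation}

From now on we measure time in batches of $m$ items and draw $\theta\sim\mathcal N(0,\Id)$. For $1\le t\le N$, let $X_t$ be batch $t$, let $U_t$ be the pattern at its end, and let $M_t=(X_t,U_t)$. Let $M_0$ be constant. The estimate $\hat\theta_t$ is a function of $M_t$, and efficiency $\eta$ implies
\begin{equation}\label{eq:risk}
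\E\|\hat\theta_t-\theta\|^2\le d/(\eta t).
\end{equation}

Let $\omega_t$ consist of the items of batch $t$ with $\theta$ subtracted, together with the coins used during that batch. Then $\theta,\omega_1,\omega_2,\dots$ are independent, and $M_t$ is a function of $(M_{t-1},\theta,\omega_t)$. Write $\cH_t=\sigma(\theta,\omega_{\le t})$, and write the average of batch $t$ as $\theta+Z_t$. For an interval $I=(a,a']$ of batches, define
\[
Z_I=\sum_{i\in I}Z_i,\quad
\cG_I=\sigma(\cH_a,M_{a'},\omega_{>a'}),\quad
Y_I=\E[Z_I\mid\cG_I],\quad
\Sigma_I=\frac{\E[Y_IY_I^{\top}\mid\cH_a]}{|I|}.
\]
Thus $Y_I$ is the part of the score $Z_I$ that survives to the end of $I$.

\begin{lemma}\label{lem:scores}
Let $I=(a,a']$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $Y_I$ is $\cH_{a'}$-measurable, $\E[Y_I\mid\cH_a]=0$, and $0\preceq\Sigma_I\preceq\Id$. Moreover, $\E[\|Y_I\|^3\mid\cH_a]\le\E\|Z_I\|^3$.
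\item $Y_I$ is $\cG_{I'}$-measurable whenever the interval $I'$ is contained in $I$ or disjoint from $I$.
\item If intervals $A_i$ partition $I$ and $D=\sum_iY_{A_i}-Y_I$, then
\[
\E[DD^{\top}\mid\cH_a]=\sum_i|A_i|\,\E[\Sigma_{A_i}\mid\cH_a]-|I|\Sigma_I.
\]
\item $\E\tr\Sigma_{(0,N]}\ge\eta d-d/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\omega_{>a'}$ is independent of $\cH_{a'}$, we have $Y_I=\E[Z_I\mid\cH_a,M_{a'}]$. Also $Z_I\sim\mathcal N(0,|I|\Id)$ is independent of $\cH_a$. Now (i) follows from the tower property and Jensen's inequality.

If $I'\subseteq I$, then $\cG_I\subseteq\cG_{I'}$, because the algorithm can be run forward from the end of $I'$. If $I'$ lies to the right of $I$, then $\cH_{a'}\subseteq\cG_{I'}$. Suppose finally that $I'$ lies to the left of $I$. Given $(\theta,M_a)$, the pair $(Z_I,M_{a'})$ is independent of $\cH_a$. So $Y_I$ is a function of $(\theta,M_a,M_{a'})$, which is $\cG_{I'}$-measurable. This proves (ii).

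The inclusions $\cG_I\subseteq\cG_{A_i}$ give $Y_I=\E[\sum_iY_{A_i}\mid\cG_I]$. So $D$ and $Y_I$ are uncorrelated given $\cH_a$. By (i), the $Y_{A_i}$ in time order are martingale differences. Computing the conditional covariance of their sum in these two ways gives (iii).

For (iv), let $V=Z_{(0,N]}-\theta=(N+1)(\E[\theta\mid X_1,\dots,X_N]-\theta)$. This vector has mean zero given the data and coins. Hence $\E\langle\hat\theta_N-\theta,V\rangle=-\E\langle\theta,V\rangle=d$. As $\hat\theta_N-\theta$ is $\cG_{(0,N]}$-measurable, we may replace $V$ in the first expectation by $Y_{(0,N]}-\theta$. The two terms of this difference are uncorrelated by (i). Cauchy--Schwarz and \eqref{eq:risk} give
\[
d^2\le\frac d{\eta N}\bigl(N\,\E\tr\Sigma_{(0,N]}+d\bigr).\qedhere
\]
\end{proof}

Split $(0,N]$ recursively into $R$ equal intervals to obtain a tree of depth $J$. Choose $t\in\{1,\dots,N\}$ uniformly and independently of everything else. Let $I_j$ be the node of depth $j$ that contains $t$, and let $a_j$ be its left endpoint. Put $\Sigma_j=\Sigma_{I_j}$ and $\phi_j=\E\tr\Sigma_j$. Let $\mathcal K_j$ be generated by $I_j$, $\theta$ and $\omega_{\le a_j}$. These $\sigma$-fields increase with $j$, and Lemma~\ref{lem:scores} gives
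\begin{equation}\label{eq:submart}
\E[\Sigma_{j+1}\mid\mathcal K_j]\succeq\Sigma_j,\qquad
\eta d-d/N\le\phi_0\le\phi_1\le\dots\le\phi_J\le d.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:fractional}]
Let $\bar h=\frac1N\sum_t\mathbf H(U_t\mid\theta,X_t)$. Apply \eqref{eq:position} with $\tau=1$ and $\rho=d/(\eta t)$. Using \eqref{eq:labels} and $\frac1N\sum_t\ln t\ge\ln N-1$, we get
\begin{equation}\label{eq:hupper}
\bar h\le\tfrac12(\kappa-d+o(d))\ln N.
\end{equation}

For a lower bound, fix $t$. The left siblings of $I_1,\dots,I_J$ partition $(0,t-1]$. Write $a(A)$ for the left endpoint of such a sibling $A$. Independence and the chain rule give
\begin{align*}
\mathbf H(U_t\mid\theta,X_t)
&\ge\mathbf I(U_t;\omega_{<t}\mid\theta,X_t)
=\mathbf I(M_t,\omega_{>t};\omega_{<t}\mid\theta)\\
&=\sum_A\mathbf I(M_t,\omega_{>t};\omega_A\mid\cH_{a(A)})
\ge\sum_A\mathbf I(Z_A;\cG_{(a(A),t]}).
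\end{align*}
By the Donsker--Varadhan inequality and the Gaussian moment generating function, every square-integrable $\cG$-measurable vector $V$ satisfies
\begin{equation}\label{eq:dv}
\mathbf I(Z_A;\cG)\ge\E\langle Z_A,V\rangle-\tfrac12|A|\,\E\|V\|^2.
\end{equation}

Consider a node $I$ with children $A_1,\dots,A_R$ of length $u$, and let $D$ be as in Lemma~\ref{lem:scores}(iii). Put $e_i=\E\|Y_{A_i}\|^2/u$ and $\Delta=\E\|D\|^2/(Ru)$. All these numbers lie in $[0,d]$. For $t\in A_r$ and $i<r$, set $s=r-i+1$ and
\[
V=\frac{Y_{A_i}+\dots+Y_{A_r}-D}{su}
=\frac1{su}\Bigl(Y_I-\sum_{i'\notin[i,r]}Y_{A_{i'}}\Bigr).
\]
By Lemma~\ref{lem:scores}(ii), $V$ is $\cG_{(a(A_i),t]}$-measurable. The martingale property and Cauchy--Schwarz give
\[
\E\langle Z_{A_i},V\rangle\ge\frac{e_i-\sqrt{dR\Delta}}s,\qquad
u\,\E\|V\|^2\le\frac{\bigl(\sqrt{e_i+\dots+e_r}+\sqrt{R\Delta}\bigr)^2}{s^2}.
\]
By \eqref{eq:dv}, the term of $A_i$ in the sum over siblings is at least
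\[
\frac{e_i}s-\frac{e_i+\dots+e_r}{2s^2}-3R\sqrt{d\Delta}.
\]

Sum this over $i<r$ and average over $r\in\{1,\dots,R\}$. Write $\bar e=\frac1R\sum_ie_i$ and $H=\sum_{s=2}^R1/s$. The first terms contribute at least $\sum_{s=2}^R\frac1s(\bar e-sd/R)\ge H\bar e-d$. The second terms subtract at most $H\bar e/2$, because each $e_i$ lies in at most $s$ runs of length $s$. So, on average over $t\in I$, the children of $I$ contribute at least $H\bar e/2-d-3R^2\sqrt{d\Delta}$.

Over the nodes of depth $j$, the average of $\bar e$ is $\phi_{j+1}$ and the average of $\Delta$ is $\phi_{j+1}-\phi_j$. Summing over depths, with \eqref{eq:submart} and the concavity of the square root, gives
\[
\bar h\ge\tfrac12JH\phi_0-dJ-3R^2d\sqrt J\ge\tfrac12(\eta-o(1))\,d\ln N.
\]
Comparison with \eqref{eq:hupper} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:integer}]
Here constants may depend on $d$, $k$ and $\eta$. Put $\zeta=(\eta d-k)/3$ and $p=d+3$. For large $\ell$, \eqref{eq:submart} gives $\phi_0\ge k+2\zeta$.

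\emph{Step 1: the information density is often large and nearly constant.}
Stop the submartingale $\tr\Sigma_j\le d$ when it first falls below $k+\zeta$. Optional stopping gives
\begin{equation}\label{eq:stay}
\Pr[\tr\Sigma_j\ge k+\zeta\text{ for all }j]\ge\zeta/d.
\end{equation}
For $0\le j\le J-p$, let $\beta_j=\E[\|\Sigma_{j+p}-\Sigma_j\|_{\mathrm F}\mid\mathcal K_j]$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Positive semidefinite matrices have nonnegative inner product, so \eqref{eq:submart} implies
\[
\E\beta_j^2\le\E\|\Sigma_{j+p}-\Sigma_j\|_{\mathrm F}^2\le\E\|\Sigma_{j+p}\|_{\mathrm F}^2-\E\|\Sigma_j\|_{\mathrm F}^2.
\]
Hence $\sum_j\E\beta_j^2\le pd$. Let $r_j$ be the number of left siblings of $I_{j+1}$. Call a depth $j\le J-p$ \emph{regular} if
\[
\tr\Sigma_j\ge k+\zeta,\qquad\beta_j\le R^{-d-1},\qquad r_j\ge R/\ln R.
\]
For fixed $t$, this event is $\cH_{a_j}$-measurable.

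\emph{Step 2: the state predicts a partial sum at most depths.}
For each fixed $t$, define
\[
V_j=|I_{j+1}|^{-1/2}\sum_AY_A,\qquad
\hat V_j=\E[V_j\mid\cH_{a_j},M_t]=\E[V_j\mid\cG_{(a_j,t]}],
\]
where the sum is over the nodes $A\subseteq(a_j,a_{j+1}]$ of depth $j+p$. Let $D$ be as in Lemma~\ref{lem:scores}(iii) for the partition of $I_j$ into nodes of depth $j+p$. Let $W$ be the sum of $Y_A$ over those nodes that lie in $I_{j+1}$. Then $|I_{j+1}|^{1/2}V_j+W-D$ equals $Y_{I_j}$ minus the terms to the right of $I_{j+1}$. By Lemma~\ref{lem:scores}(ii), it is $\cG_{(a_j,t]}$-measurable. Conditional expectation minimizes squared error, so after averaging over $t$,
\[
\E\|V_j-\hat V_j\|^2\le\frac{\E\|W-D\|^2}{|I_{j+1}|}\le2d+2R(\phi_{j+p}-\phi_j).
\]

Call $j$ a \emph{hit} if it is regular and $\|V_j-\hat V_j\|\le\ln R$. The expected number of depths that violate the condition on $\beta_j$, on $r_j$, or on $\|V_j-\hat V_j\|$ is at most
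\[
pdR^{2d+2}+\frac{2J}{\ln R}+\frac{2dJ+2Rpd}{\ln^2R}=O\Bigl(\frac J{\ln R}\Bigr).
\]
By Markov's inequality and \eqref{eq:stay}, with probability at least $\zeta/d-o(1)$ there are at least $J'=\lceil J-J/\sqrt{\ln R}\,\rceil$ hits. Also $t\ge N/R$ with probability at least $1-1/R$, so \eqref{eq:risk} gives $\|\hat\theta_t-\theta\|\le R/\sqrt N$ with probability $1-O(1/R)$. We can therefore fix a value of $t$ for which
\begin{equation}\label{eq:event}
\Pr\bigl[\text{there are at least $J'$ hits, and }\|\hat\theta_t-\theta\|\le R/\sqrt N\,\bigr]\ge\frac{\zeta}{2d}.
\end{equation}

\emph{Step 3: a fixed prediction is rarely right.}
We claim that, whenever $j$ is regular,
\begin{equation}\label{eq:ball}
\sup_{z\in\reals^d}\Pr\bigl[\|V_j-z\|\le\ln R\bigm|\cH_{a_j}\bigr]\le\alpha,
\end{equation}
for a deterministic $\alpha=R^{-(k+1)/2+o(1)}$ that does not depend on $j$.

Condition on $\cH_{a_j}$. Choose a smooth $\psi\colon\reals^d\to[0,1]$ that equals $1$ within distance $\ln R$ of $z$, vanishes beyond distance $2\ln R$, and has derivatives of order at most three bounded by a constant. The vector $V_j$ is a sum of $r_jR^{p-1}\le R^p$ martingale differences. Given the past, the term of $A$ has covariance $R^{1-p}\Sigma_A$ and third absolute moment $O(R^{3(1-p)/2})$.

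Replace these terms, from last to first, by independent $\mathcal N(0,R^{1-p}\Sigma_j)$ vectors. At each replacement, expand $\psi$ to second order around the sum of the earlier original terms and the later Gaussian terms. The linear terms have mean zero. The quadratic terms differ in expectation by $O(R^{1-p}\,\E[\|\Sigma_A-\Sigma_j\|_{\mathrm F}\mid\cH_{a_j}])$. Since $\beta_j$ is the average of these conditional expectations over all $R^p$ descendants of $I_j$ at depth $j+p$, the total change in $\E\psi$ is
\[
O\bigl(R\beta_j+R^{p+3(1-p)/2}\bigr)=O(R^{-d/2}).
\]

The Gaussian sum has covariance $r_j\Sigma_j$. Since $\Sigma_j\preceq\Id$ and $\tr\Sigma_j\ge k+\zeta$, the $k+1$ largest eigenvalues of $\Sigma_j$ are at least $\zeta/d$. Projecting on their eigenvectors bounds the Gaussian expectation of $\psi$ by $O((\ln R/\sqrt{r_j})^{k+1})$. As $r_j\ge R/\ln R$ and $k+1\le d$, this proves \eqref{eq:ball}.

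\emph{Step 4: counting patterns.}
The prediction $\hat V_j$ is a function of $(\theta,\omega_{\le a_j},X_t,U_t)$, and $\hat\theta_t$ is a function of $(X_t,U_t)$. For $u\in\cU$, let $\hat V_j(u)$ and $\hat\theta(u)$ be these functions with $u$ in place of $U_t$. Define $u$-hits accordingly.

Fix $u$. Whether $j$ is a $u$-hit is determined by $\cH_{a_{j+1}}$ and $X_t$. Since $a_{j+1}<t$, the batch $X_t$ is independent of $\cH_{a_{j+1}}$ given $\theta$. So by \eqref{eq:ball}, $j$ is a $u$-hit with probability at most $\alpha$ given $\cH_{a_j}$ and $X_t$. A union bound over sets of $J'$ depths gives
\[
\Pr[\text{at least $J'$ $u$-hits}\mid\theta,X_t]\le2^J\alpha^{J'}=N^{-(k+1)/2+o(1)}.
\]
Given $X_t$, the mean $\theta$ is Gaussian with covariance $\Id/2$. Therefore
\[
\Pr\bigl[\|\hat\theta(u)-\theta\|\le R/\sqrt N\,\bigr]\le N^{-d/2+o(1)},
\]
and this event is determined by $(\theta,X_t)$. Multiply the two bounds and sum over $u$. By \eqref{eq:event},
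\[
\frac\zeta{2d}\le|\cU|\,N^{-(d+k+1)/2+o(1)}.
\]
Together with \eqref{eq:labels}, this gives $\kappa\ge d+k+1-o(1)$.
\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Algorithms.} We return to the notation of Section~\ref{sec:alg}. For (a), use Algorithm~\ref{alg:end} and set $k=0$. For (b), set $k=d\,f_d(\kappa-\delta d)$. There is nothing to prove if $k<\delta d$, and otherwise we use Algorithm~\ref{alg:any}. In both cases,
\[
B=(1+o(1))(d+k)\ell/2,\qquad \capa(m)\ge(d+k+\delta d)\ell/2\ge(1+\delta/3)B.
\]
This is the condition of Proposition~\ref{prop:sim} for free order. For arrival order, we have $b\ge(1+\delta/4)B/L$ for large $\ell$, while $q\log(eB/q)+2=O(dg\log g)=o(B/L)$. So its condition holds there too. Propositions~\ref{prop:end} and~\ref{prop:any} now give the stated efficiencies.

In either algorithm, the windows change only $\textsc{Poly}(d,\ell)$ times, at explicit steps. The assignment of cells can thus be recomputed from the step number in polynomial time. Subsets and permutations are encoded by their lexicographic ranks. All remaining operations are polynomial in $d$, $m$ and $\log T$.

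\emph{Impossibility.} Lemma~\ref{lem:floor} gives $\Eend\le e^22^{\ell(\kappa/d-1)}$, which completes (a).

For (b), suppose an algorithm has efficiency at least $\eta=f_d(\kappa+\delta d)+\delta$ throughout $[m,T]$. Since $\eta\le1$, the integer $k=d\,f_d(\kappa+\delta d)$ is less than $d$, and
\[
\kappa+\delta d<d+k+1\le2d.
\]
If $d\ge1/\delta$, Proposition~\ref{prop:fractional} gives $\kappa\ge d+k+(\delta-o(1))d\ge d+k$, a contradiction. If $d<1/\delta$, there are finitely many pairs $(d,k)$. For each of them, Proposition~\ref{prop:integer} gives $\kappa\ge d+k+1-o(1)$, again a contradiction. In both cases, the required size of $\ell$ depends only on $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
Write $\lambda=\Lambda$ in arrival order and $\lambda=\Lambda'$ in free order. Let $m$ be $\lceil(1+\delta)m^*\rceil$ or $\lfloor(1-\delta)m^*\rfloor$. Uniformly in $d$, as $\Lambda\to\infty$,
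\[
\log\frac{d\sigma^2}{m\epsilon}=\lambda+O(\log\lambda),\qquad
\capa(m)=(1\pm\delta+o(1))\frac{d\lambda}2,
\]
with the corresponding sign. In free order, this uses Stirling's formula and $\log\log(d\lambda)=\log\log(2d)+O(\log\log\lambda)$.

For the larger $m$, take $T=\lceil(1+\delta)d\sigma^2/\epsilon\rceil$. Then $\ell=(1+o(1))\lambda$ and $\kappa=(1+\delta+o(1))d$. Theorem~\ref{thm:main}(a), applied with $\delta/3$, gives error at most $\epsilon$ from round $T$ on.

For the smaller $m$, Lemma~\ref{lem:floor} bounds the error below by $\epsilon\,2^{(\delta-o(1))\lambda}>\epsilon$. An algorithm with still shorter retention also satisfies $m$-recency, so the same bound applies to it.
\end{proof}

\end{document}
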